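# Minimax-Optimal Recommendation Learning under Imperfect Human Compliance with Record-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a recommendation can be learned from private records of imperfectly compliant human responses. Records are sampled with replacement and randomised one at a time, and the whole interaction must be differentially private for every record. The minimax simple regret is determined up to absolute constants for every loss vector, non-compliance bound and query budget, with log sizes and privacy budgets that may differ between recommendations. It is attained by a one-bit mechanism combined with capped elimination. This sharpens the regret theorem of Ma, Bastianello, Spurgeon and Chen (2026), without assuming an invertible privacy channel or logs that reproduce the compliance distribution exactly. The lower bound covers all adaptively chosen randomisers. It shows that, under pure privacy, the regret with $N$ records per log cannot fall below order $(N\varepsilon)^{-1/2}$ however many queries are made, whereas central aggregation has a privacy cost of order $(N\varepsilon)^{-1}$.

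## 1 Introduction

An advisory system acts on a physical process only through the person who receives its advice. A driver, for example, may answer a suggested acceleration $r$ with a different acceleration $a$. For a finite action set $\mathcal R$ of size $K$, a fixed context $x$ and a known loss $\ell$, the agent therefore has to solve

$$
\min_{r\in\mathcal R}\ \mathbb E_{a\sim P(\cdot\mid r,x)}[\ell(a,x)], \tag{1}
$$

where the compliance distribution $P$ is unknown. Past responses are held by a cloud, which releases only randomised versions of sampled records.

Ma et al. (2026) introduced this problem under record-level differential privacy (RLDP). Their cloud adds Gaussian noise of variance $\sigma^2$ to the sampled actions, and their agent runs a Gaussian process bandit algorithm on $T$ batches of size $M$. Assuming an invertible noise channel and log frequencies equal to $P$, they bound the simple regret, with probability $1-\delta_c$, by

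$$
\left(\kappa D\sqrt{\frac K\rho}+\tilde D_\sigma\sqrt{\frac{2(\mathcal I_{T-1}+\log(1/\delta_c))}{M}}\right)\sqrt{\frac{2\gamma_T}{T\log 2}}. \tag{2}
$$

Here $D$ is the range of the loss, $\tilde D_\sigma\ge D$ is the range of the debiased loss, $\kappa$ bounds the non-compliance rate, and $\rho\le1$ is a kernel parameter. The information gains satisfy $\mathcal I_{T-1}\le\gamma_T\le\frac K2\log(1+T/K)$. No regret lower bound accompanies (2).

Without privacy, the optimal number of samples for selecting a near-best arm is known (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006), also for unequal variances (Zhou and Tian, 2022). Non-compliance was studied by Kallus (2018). Work on private bandits protects a fresh observation at each step, either centrally (Chen et al., 2026) or locally (Ren et al., 2020; Chen and Rakhlin, 2025). The lower bounds of Ullman (2018) and Menart and Nikolov (2025) for private messages constrain each message separately. In the present problem a record can be drawn repeatedly, and only the complete transcript has to be private. Subsampling analyses (Abadi et al., 2016; Balle et al., 2018) certify particular protocols of this kind, but do not identify the most accurate one. This leaves the following question: *what is the smallest simple regret that any choice of queries and randomisers can guarantee under RLDP?*

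The contributions are threefold.

1. The minimax simple regret is characterised for every loss vector and every $\kappa$ (Theorem 5). For unknown compliance, $n$ queries and logs of $N$ independent records, its order is
$$
D\min\left\{1,\ \sqrt{\frac{K\log(1/\delta_c)}{n}}+\sqrt{\log\frac K{\delta_c}}\left(\frac1{\sqrt N}+\min\left\{\frac1{\sqrt{N\varepsilon}},\frac{\sqrt L}{N\varepsilon}\right\}\right)\right\} \tag{3}
$$
under $(\varepsilon,\delta)$-RLDP, where $L=\log((e^\varepsilon-1)/\delta)$.

2. The lower bound rests on a new inequality that limits the information in any private transcript, regardless of its length (Lemma 4).

3. Under the hypotheses of Ma et al., with their sample budget and their $\varepsilon$ but with $\delta=0$, the bound (2) is replaced by $O\big(\tilde D_\sigma\sqrt{\kappa K\log(1/\delta_c)/(MT)}\big)$ (Corollary 6).

## 2 Problem Setup and Preliminaries

This section specifies the class of protocols, a concentration inequality and the privacy requirement. The letters $c$ and $C$ denote positive absolute constants whose values may change between lines. Throughout, $0<\delta_c\le1/10$ and $\Lambda=\log(1/\delta_c)$.

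### 2.1 System Setup and Assumptions

Identify $\mathcal R$ with $\{1,\dots,K\}$, and suppose that $D>0$. Let $\ell_a=(\ell(a,x)-\min_b\ell(b,x))/D$, with the actions labelled so that $\ell_1=0$ and $\ell_K=1$. Write $p_i=P(\cdot\mid i,x)$ and $J_i=\sum_ap_i(a)\ell_a$. The simple regret of an output $\hat r$ is $S=D(J_{\hat r}-\min_iJ_i)$.

For a known $\kappa\in(0,1]$, an instance $p=(p_i)$ is *admissible* if $p_i(i)\ge1-\kappa$ for all $i$. The value $\kappa=1$ represents completely unknown compliance. The responses to recommendation $i$ form a log $\mathcal D_i$ of public size $N_i$, and $N_{\min}=\min_iN_i$.

**Assumption 1.** A protocol makes at most $n$ draws. Before each draw, the agent uses the past and its own randomness to select a log and a randomiser, that is, a Markov kernel from $\mathcal R$ to any output space. The cloud samples a record of that log uniformly with replacement, applies the randomiser and releases the result, using fresh randomness.

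**Assumption 2.** The logs follow one of two models, indexed by $\omega$. For *exact logs* ($\omega=0$), the empirical distribution of $\mathcal D_i$ equals $p_i$. For *sampled logs* ($\omega=1$), all records are independent, and those in $\mathcal D_i$ have law $p_i$.

The algorithm of Ma et al. satisfies Assumption 1 with $n=MT$, and (2) concerns exact logs.

### 2.2 Clipped Averages and Confidence Bounds

**Lemma 1.** *Let $\bar X$ be the average of $m$ i.i.d. variables in $[0,1]$ with mean $\mu$. For all $b,t>0$,*
$$\Pr\big(|\min\{\bar X,b\}-\min\{\mu,b\}|>t\big)\le2e^{-3mt^2/(8b)}.$$

*Proof.* The event is empty unless $t<b$. If $\mu\le b$, the variance is at most $b$, and Bernstein's inequality gives the bound $2\exp(-mt^2/(2b+2t/3))$, which suffices. If $\mu>b$, the event implies $(b/\mu)\bar X<b-t$. The first case then applies to the variables multiplied by $b/\mu$. ∎

### 2.3 Record-Level Differential Privacy

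The *transcript* consists of all queries, all releases and $\hat r$.

**Definition 1** (Dwork and Roth, 2014). A protocol satisfies $(\varepsilon_i,\delta_i)_{i\le K}$-RLDP if, for every $i$, any two collections of logs $\mathcal D,\mathcal D'$ that differ in one record of log $i$, and every transcript event $E$,
$$\Pr\nolimits_{\mathcal D}(E)\le e^{\varepsilon_i}\Pr\nolimits_{\mathcal D'}(E)+\delta_i .$$

Privacy is required for all logs, including those that violate the non-compliance bound. The budgets are assumed to satisfy $\varepsilon_i>0$ and $0\le\delta_i\le\min\{\varepsilon_i,1\}/20$. Consequently,
$$L_i=\log\frac{e^{\varepsilon_i}-1}{\delta_i}\ \ge\ \max\{\varepsilon_i,\log20\},$$
with $L_i=\infty$ when $\delta_i=0$. If $k$ records of log $i$ are changed, iterating the definition gives
$$
\Pr\nolimits_{\mathcal D}(E)\le e^{k\varepsilon_i}\Pr\nolimits_{\mathcal D'}(E)+(e^{k\varepsilon_i}-1)e^{-L_i}. \tag{4}
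$$

The *minimax simple regret* $S^\star$ is the infimum of all $y$ for which some RLDP protocol satisfying Assumption 1 has $\Pr(S\le y)\ge1-\delta_c$ on every admissible instance.

## 3 Compliance-Aware Elimination Algorithm with Privacy Preservation

Algorithm 1 screens the recommendations, estimates the remaining losses from private bits, and eliminates candidates while limiting the use of each log. These steps are described in turn.

**Screening and Target Accuracy.** Define
$$g_i=\kappa-(1-\kappa)\ell_i,\qquad \mathcal A(R)=\{i:g_i>R\}.$$
Admissibility gives $J_1\le\kappa$ and $J_i\ge\kappa-g_i$, so recommendation $i$ can improve on recommendation 1 by at most $g_i$. This is the screening inequality of Ma et al. Since $g_1=\kappa\ge g_i$, every non-empty $\mathcal A(R)$ contains 1. For $g_i>0$, set
$$
\Psi_i(u)=\frac{\omega u}{N_i}+\min\left\{\frac{u}{N_i\varepsilon_i},\frac{L_i}{N_i^2\varepsilon_i^2}\right\},\qquad
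v_i=g_i+\kappa\ell_i^2,\qquad V_i=\Psi_i(g_i)+\ell_i^2\Psi_i(\kappa).
$$
Here $v_i$ plays the role of a variance per draw, and $V_i$ that of a variance which further draws cannot remove. The function $\Psi_i(u)$ is non-decreasing, and $\Psi_i(u)/u$ is non-increasing.

Call $R\ge0$ *feasible* if $|\mathcal A(R)|\le1$, or if
$$
\Lambda\sum_{i\in\mathcal A(R)}v_i\le nR^2\qquad\text{and}\qquad\sum_{i\in\mathcal A(R)}e^{-R^2/V_i}\le\delta_c. \tag{5}
$$
The feasible values form an interval $[R^\star,\infty)$ with $R^\star\le\kappa$, and $R^\star$ depends only on public quantities.

Put $\Delta=20R^\star$ and $\mathcal B=\mathcal A(310\Delta)$. If $|\mathcal B|\le1$, the algorithm returns 1. Otherwise $R^\star>0$, and (5) holds at $R^\star$.

**One-Bit Private Queries.** Each $i\in\mathcal B$ has two *components*. A component consists of a function $\phi:\mathcal R\to[0,1]$, a scale $s$ and a level $u$:
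$$
\phi_i^+(a)=[\ell_a-\ell_i]_+,\quad(s,u)=(1,g_i);\qquad\quad
\phi_i^-(a)=\frac{[\ell_i-\ell_a]_+}{\ell_i},\quad(s,u)=(\ell_i,\kappa).
$$
If $\ell_i=0$, take $\phi_i^-=0$. Writing $\mu_i^\pm$ for the means of these functions under $p_i$,
$$J_i=\ell_i+\mu_i^+-\ell_i\mu_i^-,\qquad \mu_i^-\le\kappa.$$
A component is *active* if $su>\Delta$, which always holds for $\phi_i^+$. To answer a query for a component, the cloud samples $a$ from $\mathcal D_i$ and releases
$$
Y\sim\mathrm{Bernoulli}\big((u+\phi(a))/3\big). \tag{6}
$$
This is an asymmetric form of randomised response (Warner, 1965).

**Truncation and Loss Estimation.** A *call* to $i$ with effort $k\ge1$ treats each active component as follows. Let $m=\lceil ks^2u/\Delta^2\rceil$. Bits are requested until either $m$ bits or at least $mu$ ones have been received. If $X$ ones were received, set $\hat\mu=3\min\{X/m,u\}-u$. An inactive component has $\hat\mu=0$. The call returns $\hat\theta_i=\ell_i+\hat\mu^+-\ell_i\hat\mu^-$.

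Since $su>\Delta$ and $u\le1$,
$$
m\le2ks^2u/\Delta^2,\qquad X\le\lceil mu\rceil\le2mu. \tag{7}
$$

**Capped Elimination.** Give $i$ the weight $v_i$, let $W=\sum_{i\in\mathcal B}v_i$, and define
$$h_i=\min\big\{(R^\star)^2/V_i,\ \Lambda+\log(W/v_i)\big\}.$$
By (5), $h_i\ge\Lambda$ and $\sum_{i\in\mathcal B}e^{-h_i}\le2\delta_c$.

The selection rule builds on median elimination (Even-Dar et al., 2006). Halving the total variance and sharing the confidence in proportion to variance both appear in Zhou and Tian (2022). The caps $h_i$ are added so that a long-surviving candidate cannot exhaust the privacy budget of its log.

> **Algorithm 1: Capped elimination with one-bit private feedback**
>
> 1. If $|\mathcal B|\le1$, return 1. Otherwise set $\mathcal B_0=\mathcal B$ and $\mathcal F=\emptyset$.
> 2. For $r=0,1,\dots$, while $\mathcal B_r\ne\emptyset$:
>    - Set $k_r=(3/2)^r\Lambda$. Move every $i\in\mathcal B_r$ with $h_i\le k_r$ to $\mathcal F$.
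>    - Call each remaining candidate with effort $k_r$, and sort them by increasing estimate.
>    - Let $\mathcal B_{r+1}$ be the longest prefix of weight at most $2^{-r-1}W$.
>    - Move the next candidate, if there is one, to $\mathcal F$ and call it the *pivot*. Discard those after it.
> 3. Call each $i\in\mathcal F$ with effort $h_i$, and return the one with the smallest estimate.

Ties are broken by index. The loop terminates because $k_r\to\infty$.

## 4 Privacy and Regret Analysis

The analysis starts from resource bounds that hold on every run and for arbitrary logs.

**Lemma 2.** *Algorithm 1 makes at most $n$ draws. A component of $i$ with level $u$ releases at most*
$$\bar m=\tfrac1{50}\max\{N_i\varepsilon_i,\ uN_i^2\varepsilon_i^2/L_i\}$$
*bits, of which at most $2u\bar m$ are ones.*

*Proof.* At the start of round $r$, the set $\mathcal B_r$ has weight at most $2^{-r}W$. Each member is either called with effort $k_r$ or moved to $\mathcal F$ with final effort $h_i\le k_r$. Over all such calls, the sum of weight times effort is at most $\sum_r(3/4)^rW\Lambda=4W\Lambda$.

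The function $v\mapsto v(\Lambda+\log(W/v))$ increases on $(0,W]$. The final calls to the pivots therefore add at most $\sum_r2^{-r}W(\Lambda+r\log2)\le3W\Lambda$. By (7), a call to $i$ with effort $k$ uses at most $2kv_i/\Delta^2$ draws. The total is at most $14W\Lambda/\Delta^2$, which is at most $n$ by (5).

The efforts spent on $i$ in step 2 grow geometrically and are below $h_i$, so they sum to at most $3h_i$. Including step 3, the values of $m$ for one component sum to at most
$$\frac{8h_is^2u}{\Delta^2}\le\frac{s^2u}{50V_i}\le\frac{u}{50\Psi_i(u)}\le\bar m.$$
The bound on the number of ones follows from (7). ∎

### 4.1 Record-Level Privacy of Algorithm 1

**Theorem 3.** *Algorithm 1 satisfies $(\varepsilon_i,\delta_i)_{i\le K}$-RLDP.*

*Proof.* Let $\mathcal D,\mathcal D'$ differ in one record of log $i$, and omit the index $i$. Let $Z$ be the log-likelihood ratio of the transcript. The agent's choices are functions of earlier bits, so only the bits of the two components of $i$ contribute to $Z$. For either component, the probabilities $\pi,\pi'$ of releasing a one lie in $[u/3,2/3]$ and differ by at most $1/(3N)$.

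Suppose first that the component has $uN\varepsilon\le L$, so that $\bar m=N\varepsilon/50$. Each one contributes at most $1/(Nu)$ to $Z$, and each zero at most $1/N$. By Lemma 2, the component contributes at most $3\bar m/N\le\varepsilon/4$ on every run. If $\delta=0$, both components are of this kind, and the proof is complete.

Now let $\delta>0$, and put $\lambda=2L/\varepsilon\ge2$. A component with $uN\varepsilon>L$ is handled by the moment method of Abadi et al. (2016). Write the likelihood ratio of one of its bits as $1+\xi$. Under $\mathcal D'$,
$$\mathbb E\xi=0,\qquad|\xi|\le\frac1{Nu}\le\frac2\lambda,\qquad\mathbb E\xi^2=\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le\frac1{N^2u}.$$
Taylor's theorem and $(1+2/\lambda)^{\lambda-1}\le e^2<8$ give
$$\mathbb E_{\mathcal D}(1+\xi)^\lambda=\mathbb E_{\mathcal D'}(1+\xi)^{\lambda+1}\le\exp\left(\frac{4\lambda(\lambda+1)}{N^2u}\right).$$
Divide each factor $(1+\xi)^\lambda$ by this bound. The running product of the resulting factors is a supermartingale under $\mathcal D$. Since $\bar m=uN^2\varepsilon^2/(50L)$ and $\lambda+1\le3L/\varepsilon$, the exponents for one component sum to at most $12\lambda\varepsilon/50\le\lambda\varepsilon/4$ on every run.

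Whichever case applies to each component, it follows that $\mathbb E_{\mathcal D}e^{\lambda Z}\le e^{\lambda\varepsilon/2}$. Using $[1-e^{-y}]_+\le[y]_+\le e^{\lambda y}/\lambda$,
$$
\Pr\nolimits_{\mathcal D}(E)-e^\varepsilon\Pr\nolimits_{\mathcal D'}(E)\le\mathbb E_{\mathcal D}[1-e^{\varepsilon-Z}]_+\le\frac{e^{-L}}\lambda=\frac{\varepsilon\delta}{2L(e^\varepsilon-1)}\le\delta.\qquad∎
$$

### 4.2 Matching Regret Bounds and Behavioural Insights

The lower bound uses the fact that, under Assumption 1, the likelihood of a transcript is a product of linear functions of the log frequencies. Group privacy then bounds the curvature of the log-likelihood, even when individual releases are not private. Let $n_i$ denote the number of draws from log $i$.

**Lemma 4.** *Consider any RLDP protocol satisfying Assumption 1. Suppose that $p_i(a),p_i(b)\ge u$ for two actions $a\ne b$. Let $p'$ be obtained from $p$ by moving mass $0<t\le u/400$ from $a$ to $b$ in $p_i$. If $\omega=0$, suppose that both instances are realised by exact logs. Then every transcript event with $\Pr_p(E)\ge0.9$ satisfies*
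$$
\Pr\nolimits_{p'}(E)\ge\frac14\exp\left(-Ct^2\min\left\{\frac{\mathbb E_pn_i}{u},\frac1{\Psi_i(u)}\right\}\right). \tag{8}
$$

*Proof.* Omit the index $i$ from $N_i,\varepsilon_i,\delta_i,L_i$, and put $k_0=\lceil Nu/2\rceil$.

*Step 1: the likelihood ratio.* Fix logs in which $\mathcal D_i$ contains at least $k_0$ copies of each of $a$ and $b$. For $|j|\le k_0$, let $\mathbb P_j$ be the law of the transcript after $j$ copies of $a$ are changed to $b$. Negative $j$ denotes the reverse change.

Suppose that draw $\tau$ uses log $i$. Let $q_a,q_b$ be the output densities of its randomiser on inputs $a,b$, and let $q$ be the density of the release $Y_\tau$ under $\mathbb P_0$, all with respect to a common measure. Define
$$z_\tau=\frac{q_b(Y_\tau)-q_a(Y_\tau)}{Nq(Y_\tau)},$$
and set $z_\tau=0$ for other draws. The agent's choices cancel from the likelihood ratio, so
$$G_j:=\frac{d\mathbb P_j}{d\mathbb P_0}=\prod_\tau(1+jz_\tau).$$
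Put $H=\sum_\tau z_\tau^2$. Since $q\ge(k_0/N)(q_a+q_b)$, one has $|z_\tau|\le1/k_0$. The conditional mean of $z_\tau^2$ is at most $(Nk_0)^{-1}\int(q_b-q_a)^2/(q_a+q_b)\le2/(Nk_0)$. Hence
$$
\mathbb E_0H\le4\,\mathbb E_0n_i/(N^2u). \tag{9}
$$

For integers $0\le d\le k_0/2$, one has $G_dG_{-d}=\prod_\tau(1-d^2z_\tau^2)\ge e^{-2d^2H}$. The Cauchy–Schwarz inequality gives $\mathbb E_0[\mathbf 1_E\sqrt{G_dG_{-d}}]\le\sqrt{\mathbb P_d(E)}$. Thus, for all $y\ge0$,
$$
\mathbb P_d(E)\ge e^{-2d^2y}\,\mathbb P_0(E,\ H\le y)^2. \tag{10}
$$

*Step 2: privacy bounds $H$.* Let $k_1=\lfloor\varepsilon^{-1}\log(1+e^L/20)\rfloor$, with $k_1=\infty$ if $\delta=0$. The condition $\delta\le1/20$ gives $k_1\ge1$. Since $L\ge\log20$,
$$\log(1+e^L/20)\ge\log2+\tfrac12(L-\log20)\ge L/5,$$
and so $k_1\ge L/(10\varepsilon)$.

Take $k=\min\{k_0,k_1\}$. The additive term in (4) is then at most $1/20$. The event $\{G_k<e^{-k\varepsilon}/20\}$ has $\mathbb P_k$-probability at most $e^{-k\varepsilon}/20$, so its $\mathbb P_0$-probability is at most $1/10$ by (4). The same holds for $G_{-k}$. With $\mathbb P_0$-probability at least $4/5$, therefore,
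$$e^{-k^2H}\ge G_kG_{-k}\ge e^{-2k\varepsilon}/400,$$
which implies $H\le2\varepsilon/k+6/k^2$. Considering the two possible values of $k$ gives
$$
\mathbb P_0(H>y_1)\le\frac15,\qquad y_1=\frac6{k_0^2}+C\max\left\{\frac\varepsilon{Nu},\frac{\varepsilon^2}L\right\}. \tag{11}
$$

*Step 3: averaging over the logs.* Couple the logs under $p$ and $p'$ by changing $d$ copies of $a$ to $b$. For exact logs, $d=Nt$. For sampled logs, change each copy independently with probability $t/p_i(a)$, so that $d\sim\mathrm{Bin}(N,t)$. If $\omega=1$ and $Nu<160$, then $\Pr(d\ne0)\le Nt<0.4$. In that case $\Pr_{p'}(E)\ge1/2$, and (8) holds.

In the remaining cases, let $\mathcal G$ be the event that the original log has at least $k_0$ copies of each of $a,b$ and that $d\le\bar d:=20Nt$. For exact logs this event is certain. For sampled logs, Chebyshev's and Markov's inequalities give $\Pr(\mathcal G^c)\le8/(Nu)+1/20\le1/10$. Note that $\bar d\le k_0/10$.

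Let $y_2=20\,\mathbb E_pn_i/(N^2u)$. By (11), and by (9) with Markov's inequality, $\Pr_p(\mathcal G,\ H>y)\le1/5$ for both $y=y_1$ and $y=y_2$. Averaging (10) and applying Jensen's inequality yields
$$\Pr\nolimits_{p'}(E)\ge e^{-2\bar d^2y}\Pr\nolimits_p(\mathcal G,\ E,\ H\le y)^2\ge0.36\,e^{-2\bar d^2y}.$$
Since $12\bar d^2/k_0^2\le0.12$ and $0.36e^{-0.12}>1/4$,
$$\Pr\nolimits_{p'}(E)\ge\frac14\exp\left(-Ct^2\min\left\{\frac{\mathbb E_pn_i}u,\ \max\left\{\frac{N\varepsilon}u,\frac{N^2\varepsilon^2}L\right\}\right\}\right).$$
This is (8) for exact logs.

For sampled logs, the chi-squared divergence satisfies $\chi^2(p_i\|p_i')\le3t^2/u$. The Cauchy–Schwarz inequality, applied to the law of the entire log, gives $0.81\le\Pr_{p'}(E)\,e^{3Nt^2/u}$. The better of the last two bounds implies (8). ∎

**Theorem 5.** *Under Assumptions 1 and 2, the following statements hold for all losses, all $\kappa\in(0,1]$, all $n$ and $(N_i)$, and all privacy budgets allowed in Section 2.3.*

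1. ***Upper bound.** On every admissible instance, Algorithm 1 satisfies $S\le CDR^\star$ with probability at least $1-\delta_c$.*
2. ***Lower bound.** $S^\star\ge cDR^\star-(1-\omega)D/N_{\min}$.*

*Thus $S^\star\asymp DR^\star$ for sampled logs. The same holds for exact logs up to the rounding term $D/N_{\min}$.*

*Proof of the upper bound.* Every $i\notin\mathcal B$ has $J_i\ge J_1-310\Delta$. This settles the case $|\mathcal B|\le1$. Otherwise $1\in\mathcal B$, and it suffices to prove $J_{\hat r}\le\min_{i\in\mathcal B}J_i+310\Delta$.

Condition on the logs. For an active component, let $\bar\mu$ be the smaller of $2u$ and the average of $\phi$ over $\mathcal D_i$. For an inactive component, let $\bar\mu=0$. Set $\theta_i=\ell_i+\bar\mu^+-\ell_i\bar\mu^-$.

Early stopping does not alter $\min\{X/m,u\}$, so a call may be analysed as if all $m$ bits were drawn. Lemma 1, with clipping level $u$ and deviation $t\Delta/(6s)$, shows that a call with effort $k$ satisfies
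$$
\Pr(|\hat\theta_i-\theta_i|>t\Delta\mid\text{past})\le4e^{-kt^2/96}\qquad(t>0). \tag{12}
$$

In round $r$, call an estimate *accurate* if its error is at most $t_r\Delta$, where $t_r=17(7/8)^r$. Since $k_rt_r^2/96\ge3\Lambda(1+r/7)\ge3\Lambda+r\log2$, each estimate is inaccurate with probability at most $\beta_r=4\delta_c^32^{-r}$.

Fix a minimiser of $\theta$ over $\mathcal B_r\cup\mathcal F$ at the start of the round. By Markov's inequality and a union bound, both of the following hold except with probability $3\beta_r$:

- the minimiser, if it is called, has an accurate estimate;
- the candidates with inaccurate estimates have total weight at most $2^{-r-1}W$.

If the minimiser is discarded, the prefix and the pivot together weigh more than $2^{-r-1}W$. One of these retained candidates then has an accurate estimate no larger than that of the minimiser. Hence the smallest retained value of $\theta$ increases by at most $2t_r\Delta$ in round $r$.

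In step 3, all errors are at most $17\Delta$ except with probability $4\sum_ie^{-3h_i}\le8\delta_c^3$. Since $\sum_r2t_r=272$ and $\sum_r3\beta_r=24\delta_c^3$, with probability at least $1-32\delta_c^3$,
$$\theta_{\hat r}\le\min_{i\in\mathcal B}\theta_i+306\Delta.$$

It remains to pass from $\theta$ to $J$. Define $\tilde J_i=\ell_i+\min\{\mu_i^+,2g_i\}-\ell_i\mu_i^-$, so that $\tilde J_i\le J_i$. An inactive component contributes at most $\kappa\ell_i\le\Delta$ to $|\theta_i-\tilde J_i|$. An active component contributes nothing for exact logs. For sampled logs, Lemma 1 shows that it contributes more than $\Delta/2$ with probability at most
$$2\exp\left(-\frac{3N_i\Delta^2}{64s^2u}\right)\le2e^{-3(R^\star)^2/V_i}.$$
By (5), these probabilities sum to at most $4\delta_c^3$. Outside these events, $|\theta_i-\tilde J_i|\le2\Delta$ on $\mathcal B$. With probability at least $1-36\delta_c^3\ge1-\delta_c$, therefore,
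$$\tilde J_{\hat r}\le\min_{i\in\mathcal B}J_i+310\Delta\le\kappa+310\Delta.$$
If $\mu_{\hat r}^+>2g_{\hat r}$, then $\tilde J_{\hat r}\ge(1-\kappa)\ell_{\hat r}+2g_{\hat r}=\kappa+g_{\hat r}>\kappa+310\Delta$, a contradiction. Thus $\tilde J_{\hat r}=J_{\hat r}$, and $S\le620D\Delta$. ∎

*Proof of the lower bound.* Suppose that an RLDP protocol has $\Pr(S\le D\eta)\ge1-\delta_c$ on all admissible instances, where $\eta>0$ and $\eta\ge(1-\omega)/N_{\min}$. It suffices to show that $C\eta$ is feasible.

Assume first that $\kappa\le2/3$. Put $\mathcal U=\mathcal A(10^5\eta)$. There is nothing to prove if $|\mathcal U|\le1$, so let $|\mathcal U|\ge2$.

*Step 1: response distributions.* Write $\mathbf e_a$ for the point mass at $a$. For each $i\in\mathcal U$, choose one of the following constructions.

- **Type $+$**, with $(s,u)=(1,g_i)$. Take $p_i^0=(1-\kappa)\mathbf e_i+g_i\mathbf e_K+(\kappa-g_i)\mathbf e_1$ and $a=K$. If $g_i\le3\kappa/4$, take $b=1$. Otherwise take $b=i$, and note that $\ell_i<1/2$.
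- **Type $-$**, with $(s,u)=(\ell_i,\kappa)$, available when $\kappa\ell_i^2\ge2g_i$. Take $p_i^0=(1-\kappa+g_i/\ell_i)\mathbf e_i+(\kappa-g_i/\ell_i)\mathbf e_1$, with $a=i$ and $b=1$.

In each case $p_i^0$ has expected loss $\kappa$, and
$$p_i^0(a),\,p_i^0(b)\ge u/3,\qquad\ell_a-\ell_b\ge s/2,\qquad su\ge g_i>10^5\eta.$$
Let $t=10\eta/(\ell_a-\ell_b)$, so that $t\le20\eta/s\le u/5000$. For $k=1,2$, obtain $p_i^k$ from $p_i^0$ by moving mass $kt$ from $a$ to $b$. Its expected loss is $\kappa-10k\eta$. It keeps mass at least $1-\kappa$ on $i$, because $20\eta\le g_i$. For $i\notin\mathcal U$, take $p_i^0=(1-\kappa)\mathbf e_i+\kappa\mathbf e_K$, whose expected loss is at least $\kappa$.

For exact logs, round the masses of $p_i^0$ at actions other than $i$ down to multiples of $1/N_i$, and put the remainder on $i$. Round $t$ down in the same way. This preserves admissibility and changes each expected loss by at most $4/N_i\le4\eta$. In both models, the three distributions for $i\in\mathcal U$ put mass at least $u/4$ on each of $a,b$, and $2t\le(u/4)/400$.

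If type $-$ is unavailable, then $\kappa\ell_i^2<2g_i$ and $\ell_i^2\Psi_i(\kappa)\le\ell_i^2(\kappa/g_i)\Psi_i(g_i)<2\Psi_i(g_i)$. Hence some available type always has $s^2u\ge v_i/3$, and some available type has $s^2\Psi_i(u)\ge V_i/3$.

*Step 2: the instances.* These follow the pattern of Mannor and Tsitsiklis (2004). Fix $j\in\mathcal U$. Let $p$ use $p_j^1$ for recommendation $j$ and $p_i^0$ for all others. For $i\in\mathcal U\setminus\{j\}$, let $p^{(i)}$ be $p$ with $p_i^0$ replaced by $p_i^2$. The only recommendation within $\eta$ of the optimum is $j$ under $p$, and $i$ under $p^{(i)}$.

*Step 3: the query condition.* Choose types with $s^2u\ge v_i/3$. Lemma 4, applied from $p$ to $p^{(i)}$ with $E=\{\hat r=j\}$, gives
$$\delta_c\ge\tfrac14\exp(-C\eta^2\,\mathbb E_pn_i/v_i).$$
Since $\log(1/(4\delta_c))\ge\Lambda/3$ and $\sum_in_i\le n$,
$$
\Lambda\sum_{i\in\mathcal U\setminus\{j\}}v_i\le Cn\eta^2. \tag{13}
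$$

*Step 4: the privacy and log-size condition.* Now choose types with $s^2\Psi_i(u)\ge V_i/3$. Apply Lemma 4 from $p^{(i)}$ to $p$ with $E=\{\hat r=i\}$. Since $\Psi_i(u/4)\ge\Psi_i(u)/4$, this gives $\Pr_p(\hat r=i)\ge\frac14e^{-C\eta^2/V_i}$. These probabilities sum to at most $\delta_c$ over $i\in\mathcal U\setminus\{j\}$. Taking fourth powers,
$$
\sum_{i\in\mathcal U\setminus\{j\}}e^{-4C\eta^2/V_i}\le(4\delta_c)^4\le\delta_c/2. \tag{14}
$$
Adding (13) for two different choices of $j$, and likewise (14), proves (5) for $R$ equal to a large absolute multiple of $\eta$.

Finally, let $\kappa>2/3$. The protocol is also accurate on the smaller class with bound $2/3$, whose quantities are marked by primes. Since $g_i'\ge1/3\ge g_i/3$, one has $\mathcal A(3R)\subseteq\mathcal A'(R)$, $v_i\le3v_i'$ and $V_i\le3V_i'$. Feasibility of $R$ for $2/3$ therefore implies feasibility of $3R$ for $\kappa$. ∎

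For a direct comparison with (2), recall the privacy guarantee of Ma et al. for Euclidean action sets of diameter $d_{\mathcal R}$. It is
$$\varepsilon_i=MT\log\left(1+\frac{e^{\varepsilon_0}-1}{N_i}\right),\qquad\delta_i=\frac{MT\delta_0}{N_i},$$
where $\delta_0\in(0,1/2)$ and their per-draw parameter satisfies $\varepsilon_0\ge d_{\mathcal R}^2/(2\sigma^2)$.

**Corollary 6.** *Under the hypotheses of (2), run Algorithm 1 with $n=MT$, these $\varepsilon_i$, and $\delta_i=0$. With probability at least $1-\delta_c$,*
$$
S\le CD\sqrt{\frac{\kappa|\mathcal A(0)|\Lambda}{MT\min\{1,\varepsilon_0\}}}\le C\tilde D_\sigma\sqrt{\frac{\kappa|\mathcal A(0)|\Lambda}{MT}}. \tag{15}
$$

*Proof.* Bernoulli's inequality gives $N_i\varepsilon_i\ge n\varepsilon_0$, so $V_i\le v_i/(n\varepsilon_0)$. Put $W_0=\sum_{i\in\mathcal A(0)}v_i\le2\kappa|\mathcal A(0)|$ and $R^2=W_0\Lambda/(n\min\{1,\varepsilon_0\})$. Then $e^{-R^2/V_i}\le\delta_c^{W_0/v_i}\le\delta_cv_i/W_0$. Thus $R$ is feasible, which proves the first inequality.

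The debiased loss has range $\tilde D_\sigma$, and its means under the Gaussian perturbations of actions 1 and $K$ differ by $D$. The total variation distance between these two laws is at most $\min\{1,d_{\mathcal R}/(\sqrt{2\pi}\sigma)\}$. Hence $D\le\tilde D_\sigma\sqrt{\min\{1,\varepsilon_0\}}$. ∎

Relative to (2), the bound (15) has no term independent of $M$ and no information gain factors, and it gains the factor $\sqrt\kappa$.

Like (2), it can be made simultaneous in $T$. Restart in epochs $k=0,1,\dots$, using $2^kM$ draws, pure budgets $2^{k-1}M\varepsilon_0/N_i$ and failure probability $\delta_c/((k+1)(k+2))$. After $MT$ allotted draws, the epochs begun have total length at most $2MT$, so their budgets sum to at most $\varepsilon_i$. The last completed epoch has length at least $MT/4$. Its output satisfies (15) with $\Lambda+\log\log(3T)$ in place of $\Lambda$.

Theorem 5 has three further consequences.

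1. **Value of a Non-Compliance Bound.** Suppose that all logs share $(N,\varepsilon,\delta)$, and let
$$\Gamma(A)=\min\left\{\kappa,\ \sqrt{\kappa A\Lambda/n}+\sqrt{\Psi(\kappa)\log(A/\delta_c)}\right\}.$$
Since $v_i\le2\kappa$ and $V_i\le2\Psi(\kappa)$, one has $R^\star\le\sqrt2\,\Gamma(|\mathcal A(0)|)$. On $\mathcal A(\kappa/2)$, one has $v_i\ge\kappa/2$ and $V_i\ge\Psi(\kappa)/2$. Hence $R^\star\ge\Gamma(|\mathcal A(\kappa/2)|)/3$ whenever this set has at least two elements. A known $\kappa$ therefore reduces the variance as well as the number of candidates. For $\kappa=1$ both sets equal $\mathcal R$, which proves (3).

2. **Cost of Randomising Records Separately.** For exact logs, a cloud could add Laplace noise to each average loss and obtain regret $O(D\log(K/\delta_c)/(N\varepsilon))$ with $\delta=0$. Under Assumption 1 with $\kappa=1$ and $\delta=0$, the rate $R^\star$ remains at least $c\min\{1,\sqrt{\log(K/\delta_c)/(N\varepsilon)}\}$ for every $n$. This gap comes from the sampling architecture, and no choice of randomiser removes it.

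3. **Guidelines for the Query Budget.** For sampled logs with $\kappa=1$, further queries improve (3) by at most a constant factor once $n$ reaches
$$\frac{K\Lambda}{\log(K/\delta_c)}\min\Big\{N,\ \max\{N\varepsilon,\ N^2\varepsilon^2/L\}\Big\}.$$

**Remark 7.** Gaussian perturbation of the actions cannot attain Theorem 5 in general, for any $\sigma$ or selection rule. Take actions $\{0,\zeta,1\}\subset\mathbb R$ with losses $0,1,1$. Let $\kappa=1$, fix $n,N,\varepsilon$, and let $\delta\le1/(15N)$.

Consider two instances in which one log contains only $0$ and the others only $\zeta$, the special log being different in the two. Regret below $D$ with probability $0.9$ requires total variation at least $0.8$ between their transcripts. This forces $\sigma\le n\zeta/2$, and some log must be drawn first with probability $w\ge4/15$. Compare an all-zero version of that log with a version containing a single 1. For the event that it is drawn first and the release exceeds $1/2$, RLDP requires
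$$\frac w{2N}\le we^{\varepsilon-1/(8\sigma^2)}+\delta.$$
Since $\delta\le w/(4N)$, this fails for small $\zeta$. Gaussian protocols then have worst-case regret $D$, whereas $R^\star$ does not depend on $\zeta$.

## 5 A Case Study in Driver Assistance

The car-following example of Ma et al. has losses $(1.2931,1.0547,0.8858,0.8203,0.8921)$, with $N=3.2\times10^6$, $n=6000$ and $\delta_c=0.05$.

For $\delta=0$, the first condition in (5) implies the second whenever $\omega/N+1/(N\varepsilon)\le1/n$, by the calculation in Corollary 6. Here this holds in both log models for all $\varepsilon\ge0.002$. Direct evaluation of (5) then gives the following values.

| Non-compliance bound $\kappa$ | 0.55 | 0.35 | 0.20 | 0.10 |
|---|---|---|---|---|
| Size of $\mathcal A(0)$ | 5 | 4 | 3 | 1 |
| $R^\star$ | 0.036 | 0.022 | 0.014 | 0 |

At this query budget, pure privacy with $\varepsilon=0.002$ already gives the same rate $R^\star$ as arbitrarily weak privacy. The realised privacy losses reported for the Gaussian protocol lie between $0.45$ and $15.6$. The table evaluates the rate only: the constant in Theorem 5 has not been optimised and is too large to give a useful numerical certificate at $n=6000$.

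## 6 Conclusion

This paper determined the minimax simple regret of recommendation learning from separately randomised historical records, up to absolute constants and, for exact logs, a rounding term. The rate is governed by two conditions, one for the query budget and one for the information that each private log can reveal. Sharper constants, and mechanisms that randomise several records jointly, remain open.
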